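# Optimal controls under a rounded stopping time: a convergence exponent of order $1/m$

Claude

*Autonomous unpublished manuscript*

**Abstract**: Yang approximated a control problem with a stopping time cost functional by rounding the stopping time to a grid of $n$ points, and showed that the optimal values converge. We study how fast the optimal controls converge. We consider drift control of an $m$-dimensional Brownian motion, with a quadratic control cost and a smooth terminal cost with bounded derivatives. The initial state is assumed regular, meaning that the second difference quotients of the value function are bounded below there; almost every state is regular. The values converge at rate $1/n$ in every dimension. In contrast, the worst-case exponent $\alpha_m$ for the $L^2$ convergence of the controls satisfies $\alpha_1=1/2$, $\alpha_m<1/2$ for $m\ge2$, and $c/m\le\alpha_m\le C/m$ with absolute constants. The lower bounds on the error come from examples at one regular initial state.

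**Keywords**: stochastic optimal control; stopping time; near-optimal control; lower bound

**MSC2020**: 93E20; 60G40; 49K40

## 1. Introduction

Consider the controlled stochastic differential equation in $\mathbb R^m$
$$X^u_t=x+\int_0^tu_s\,ds+\sigma W_t,\tag{1.1}$$
and, for a given stopping time $\tau\le T$, the cost functional
$$J(u)=E\Big[\frac12\int_0^T|u_t|^2dt+\Psi(X^u_\tau)\Big].\tag{1.2}$$
For a class of problems containing this one, Yang [7] replaced $\tau$ by
$$\tau^n=\min\{h(\lfloor\tau/h\rfloor+1),\,T\},\qquad h=T/n,$$
which turns $J$ into a multi-time cost functional $J^n$. He proved that the optimal values differ by $O(n^{-1/2})$ [7, Lemma 2.4], and derived a maximum principle for $J^n$ [7, Theorem 3.1]. That principle describes the optimal controls of $J^n$. We ask how close these are to an optimal control of $J$.

The general maximum principle is due to Peng [6], and Zhou [8] gave necessary and sufficient conditions for near-optimality. Zhou's conditions bound the defect in the Hamiltonian inequality, rather than the distance to an optimal control. If $\Psi$ is not convex, bounding this distance requires a hypothesis on $x$, since optimal controls need not be unique. For smooth deterministic problems, Cannarsa and Frankowska [1] showed that a paraboloid touching the value function from below at $x$ forces smoothness near $x$. We use the corresponding hypothesis and call such a state regular. For problems with random data such as (1.2), Cardaliaguet and Souganidis [2] obtained existence and uniqueness of optimal trajectories for almost every initial state. We know of no earlier rate of convergence for the controls in this nonconvex setting.

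Let $\alpha_m$ be the best exponent such that the controls converge in $L^2$ at rate $n^{-\alpha_m}$ for all smooth data, all stopping times and all regular initial states. The precise definition is in Section 2. We prove
$$\alpha_1=\frac12,\qquad \alpha_m<\frac12\quad(m\ge2),\qquad \frac1{288\,m}\le\alpha_m\le\frac{5\cdot10^4}{m}.\tag{1.3}$$
The constants have not been optimised. For deterministic $\tau$ the rate $n^{-1/2}$ holds in every dimension, so the loss is caused by the stopping time. In particular, Yang's estimate has no counterpart for controls with a dimension-free exponent, even with nondegenerate noise, a strictly convex control cost and a unique optimal control.

Section 2 states the problem and expands the rounding error. Section 3 proves the upper bounds on the error of the controls. Section 4 proves the lower bounds by two examples, and Section 5 concludes.

## 2. The optimal control problem

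Let $W$ be an $m$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and write $E_t=E[\,\cdot\,|\mathcal F_t]$. Let $\sigma>0$, and let $\tau$ be a stopping time with values in $[0,T]$.

**Assumption 2.1.** The function $\Psi$ is smooth and bounded, with bounded derivatives of all orders. We fix $L,K>0$ with $|\nabla\Psi|\le L$ and $|D^2\Psi|\le K$. The control set is $U=\{u\in\mathbb R^m:|u|\le L\}$.

The hypotheses of [7] then hold. Let $\mathcal U$ be the set of progressively measurable $U$-valued controls, and put $\|u\|^2=E\int_0^T|u_t|^2dt$. Denote the infima of $J$ and $J^n$ by $V(x)$ and $V^n(x)$.

Projecting a square integrable $\mathbb R^m$-valued control onto $U$ does not increase its cost, because $\frac12|u|^2-\frac12L^2\ge L(|u|-L)$. We may therefore use such controls as competitors. Replacing $(X,u,\Psi)$ by $(X/\sigma,u/\sigma,\sigma^{-2}\Psi(\sigma\,\cdot))$ reduces any problem to one with $\sigma=1$.

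**Assumption 2.2.** The initial state $x$ is *regular*: for some $\Lambda\ge0$,
$$V(x+z)+V(x-z)-2V(x)\ge-\Lambda|z|^2\qquad\text{for all }z\in\mathbb R^m.$$

The function $V$ is bounded and $V-\frac K2|\cdot|^2$ is concave. By Alexandrov's theorem [3], $V$ has a second-order expansion almost everywhere. Hence almost every $x$ is regular.

We call $(u^n)\subset\mathcal U$ a *near-optimal sequence* if $J^n(u^n)\le V^n(x)+O(n^{-2})$. This includes the exact minimisers of $J^n$ whenever they exist. Theorem 3.1 will show that $J$ has a unique minimiser $\bar u$. We define $\alpha_m$ as the supremum of all $\alpha$ such that $\|u^n-\bar u\|=O(n^{-\alpha})$ for every problem in dimension $m$ satisfying Assumptions 2.1 and 2.2, and for every near-optimal sequence.

Below, $c$ and $C$ denote positive constants that may depend on the problem and the sequence, but not on $n$. We set
$$\hat u=u1_{[0,\tau]},\qquad \Theta=\frac{\sigma^2}2\Delta\Psi-\frac12|\nabla\Psi|^2,\qquad I^n(u)=E[(\tau^n-\tau)\Theta(X^u_\tau)].$$

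**Lemma 2.3.** *Let Assumption 2.1 hold. Then $|V^n-V|\le C/n$. Every near-optimal sequence satisfies $\|u^n-\hat u^n\|^2\le C/n$ and*
$$J(\hat u^n)+I^n(\hat u^n)\le J(w)+I^n(w)+Cn^{-2}\qquad\text{for all }w\in\mathcal U.\tag{2.1}$$

**Proof.** The time $\tau^n$ is $\mathcal F_\tau$-measurable. Itô's formula for $\Psi(X_t^u)+(\tau^n-t)\Theta(X_t^u)$ on $[\tau,\tau^n]$ gives, uniformly in $u\in\mathcal U$,
$$J^n(u)=J(\hat u)+I^n(u)+\frac12E\int_\tau^{\tau^n}|u_t+\nabla\Psi(X^u_t)|^2dt+\frac12E\int_{\tau^n}^T|u_t|^2dt+O(n^{-2}).\tag{2.2}$$
Both integrals vanish if we continue $\hat u$ by the feedback $-\nabla\Psi$ until $\tau^n$ and by zero afterwards. This proves (2.1) and the estimate of the values. Finally, $u^n$ is bounded on $[\tau,\tau^n]$, and near-optimality gives $E\int_{\tau^n}^T|u^n_t|^2dt=O(n^{-2})$. $\square$

**Remark 2.4.** Suppose that $\tau$ is deterministic. The function
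$$\mathsf V(t,x)=-\sigma^2\log E\exp\big(-\sigma^{-2}\Psi(x+\sigma W_{\tau-t})\big)$$
has bounded derivatives, and $J(\hat u)-V(x)=\frac12E\int_0^\tau|u_t+\nabla\mathsf V(t,X_t^u)|^2dt$. Gronwall's inequality gives $J(\hat u)-V(x)\ge c\|\hat u-\bar u\|^2$. Thus $\|u^n-\bar u\|=O(n^{-1/2})$ in every dimension.

This rate is attained when $\tau=0$ and $\nabla\Psi(x)\ne0$. In that case $\bar u=0$, while (2.2) gives $\|u^n\|\ge cn^{-1/2}$ for large $n$. Hence $\alpha_m\le1/2$ for all $m$.

## 3. Convergence of the optimal controls

Our upper bounds are as follows.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. Then $J$ has a unique minimiser $\bar u$, and*
$$\|u-\bar u\|\le C\,(J(u)-V(x))^{1/(288m)}\qquad\text{for all }u\in\mathcal U.\tag{3.1}$$
*Every near-optimal sequence satisfies $\|u^n-\bar u\|=O(n^{-1/(288m)})$. If $m=1$, then $\|u^n-\bar u\|=O(n^{-1/2})$.*

Let $u,u'\in\mathcal U$ vanish after $\tau$ and have costs at most $V(x)+\varepsilon$. Denote their states by $X,X'$, and put
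$$p_t=-E_t\nabla\Psi(X_\tau),\qquad p'_t=-E_t\nabla\Psi(X'_\tau),\qquad Y=X'-X,\qquad Z=p'-p.$$
If $w$ vanishes after $\tau$, Taylor's formula gives
$$J(u+w)\le J(u)+E\int_0^\tau(u-p)\cdot w\,dt+\frac{1+KT}2\|w\|^2.$$
Taking $w=(p-u)1_{[0,\tau]}/(1+KT)$, and arguing likewise for $u'$, we obtain
$$E\int_0^\tau\big(|u-p|^2+|u'-p'|^2\big)dt\le4(1+KT)\varepsilon.\tag{3.2}$$

The next lemma uses a competitor that moves away from $X$ in a fixed direction and later chooses between the two continuations. The dimension enters because the direction is fixed before $Z$ is known.

**Lemma 3.2.** *Let $\rho\le\tau$ be a stopping time and $B\in\mathcal F_\rho$. Let $\zeta\ge0$ be an adapted, absolutely continuous process with deterministic initial value and bounded derivative. Then*
$$\frac{E[\zeta_\rho|Z_\rho|;B]}{2\sqrt{3m}}\le2\varepsilon+\frac\Lambda2\zeta_0^2+\frac12E\int_0^\rho\dot\zeta^2dt+E[|Z_\rho||Y_\rho|;B]+2KE[\zeta_\rho^2+|Y_\rho|^2].$$

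**Proof.** Let $\mathcal C=E_\rho[\frac12\int_\rho^\tau|u|^2dt+\Psi(X_\tau)]$, and define $\mathcal C'$ in the same way from $u'$. For a unit vector $e$, put $B_e=B\cap\{e\cdot Z_\rho>0\}$.

First follow $u'$, and on $B_e$ switch to $u$ at time $\rho$. This control costs at least $V(x)$, so Taylor's formula yields
$$E[\mathcal C'-\mathcal C+p_\rho\cdot Y_\rho;B_e]\le\varepsilon+\frac K2E|Y_\rho|^2.\tag{3.3}$$

Next start from $x+\zeta_0e$ and use $u+\dot\zeta e$ until $\rho$. Afterwards use $u'$ on $B_e$ and $u$ elsewhere. The terminal state is $X'_\tau+\zeta_\rho e-Y_\rho$ on $B_e$, and $X_\tau+\zeta_\rho e$ elsewhere. Hence
$$\begin{aligned}V(x+\zeta_0e)\le{}&J(u)+e\cdot E\Big[\int_0^\rho\dot\zeta u\,dt-\zeta_\rho p_\rho\Big]+\frac12E\int_0^\rho\dot\zeta^2dt\\&+E[\mathcal C'-\mathcal C+p'_\rho\cdot Y_\rho-\zeta_\rho\,e\cdot Z_\rho;B_e]+KE[\zeta_\rho^2+|Y_\rho|^2].\end{aligned}$$

Insert (3.3) and average over $e\in\{\pm m^{-1/2}\}^m$. The second term on the right averages to zero. By Assumption 2.2, the left side averages to at least $V(x)-\frac\Lambda2\zeta_0^2$. For fixed $z$, the variable $e\cdot z$ is symmetric, with second moment $|z|^2/m$ and fourth moment at most $3|z|^4/m^2$. By Hölder's inequality, the average of $(e\cdot z)^+$ is at least $|z|/(2\sqrt{3m})$. The lemma follows. $\square$

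**Proof of Theorem 3.1.** *Step 1: general dimension.* Assume $0<\varepsilon\le1$, and put $\theta=1/(48m)$ and $r_0=\varepsilon^{1/3}$. Define
$$\tau'=\tau\wedge\inf\Big\{t:\int_0^t(|u-p|+|u'-p'|)ds\ge r_0\Big\},\qquad\phi_t=r_0+\int_0^{t\wedge\tau'}|Z_s|ds.$$
Then $|Y|\le\phi$ on $[0,\tau']$, and (3.2) gives $P(\tau'<\tau)\le Cr_0$.

For $r>r_0$, let $\rho_r$ be the first time at which $\phi=r$, with $\inf\emptyset=\infty$. Set
$$a_s(r)=E[|Z_{\rho_r}|;\rho_r\le s],\qquad M(s)=\sup_{r>r_0}r^{\theta-1}a_s(r).$$
The function $M$ is finite and vanishes for $s\le0$. The change of variable $r=\phi_t$ gives, for Borel $F\ge0$,
$$E\int_0^sF(\phi_t)\dot\phi_t^2\,dt=\int_{r_0}^\infty F(r)a_s(r)\,dr.\tag{3.4}$$

Fix $R>r_0$ and let $\zeta=\sqrt{48m}\,R^{1-\theta}(\phi\wedge R)^\theta$. By (3.4), for every $s\in[0,T]$,
$$E\int_0^s\dot\zeta^2dt\le48m\,\theta^2R^{2-2\theta}M(s)\int_0^Rr^{\theta-1}dr=R^{2-\theta}M(s).$$
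Splitting the integral of $\dot\zeta$ at $(s-\delta)^+$, where $\delta=1/(48K)$, we also get
$$E\zeta_s^2\le3\zeta_0^2+3R^{2-\theta}\big(TM(s-\delta)+\delta M(s)\big).$$

Apply Lemma 3.2 with $\rho=\rho_R\wedge s\wedge\tau'$ and $B=\{\rho_R\le s\}$. Everywhere we have $|Y_\rho|\le\phi_\rho\le\zeta_\rho=\zeta_s$. On $B$ we have $\zeta_\rho=\sqrt{48m}\,R$ and $|Y_\rho|\le R$. Therefore
$$2Ra_s(R)\le2\varepsilon+C\zeta_0^2+Ra_s(R)+R^{2-\theta}\Big(\frac34M(s)+12KT\,M(s-\delta)\Big).$$
Both $\varepsilon$ and $\zeta_0^2$ are at most $CR^{2-\theta}r_0^\theta$. Dividing by $R^{2-\theta}$ and taking the supremum over $R$ gives
$$M(s)\le Cr_0^\theta+48KT\,M(s-\delta).$$
After finitely many iterations, $M(T)\le Cr_0^\theta$.

Since $a_T(r)=0$ for $r>1+2LT$, formula (3.4) gives $E\int_0^{\tau'}|Z|^2dt\le Cr_0^\theta$. Together with (3.2), this yields
$$\|u-u'\|^2\le C(\varepsilon+r_0+r_0^\theta)\le C\varepsilon^{1/(144m)}.$$
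For a general control, $J(u)=J(\hat u)+\frac12\|u-\hat u\|^2$, so the same estimate holds for any two $\varepsilon$-optimal controls. Minimising sequences are thus Cauchy, which proves existence, uniqueness and (3.1). Lemma 2.3 then gives the rate for $u^n$.

*Step 2: dimension one.* We claim that
$$E|Y_\tau|\le C\sqrt\varepsilon.\tag{3.5}$$
The processes $X\vee X'$ and $X\wedge X'$ are the states of two admissible controls whose costs add up to $J(u)+J(u')$. After doubling $\varepsilon$, we may therefore assume $Y\ge0$ in proving (3.5).

Using $u'$ from $x+z$ and $u$ from $x-z$, we obtain $-\Lambda z^2\le2\varepsilon-zZ_0+Kz^2$ for all $z$. Thus $|Z_0|\le C\sqrt\varepsilon$. Moreover,
$$E[Z_t;t<\tau]=Z_0-E[Z_\tau;\tau\le t]\le|Z_0|+KEY_t.$$
By (3.2), $EY_t\le C\sqrt\varepsilon+K\int_0^tEY_s\,ds$, and Gronwall's inequality proves (3.5).

Now take $u=\bar u$ and $u'=\hat u^n$. By (2.1), we can use $\varepsilon=Cn^{-1}E|Y_\tau|+Cn^{-2}$. Then (3.5) gives $E|Y_\tau|\le C/n$. Since $|Z_\tau|^2\le2LK|Y_\tau|$, inequality (3.2) gives $\|\hat u^n-\bar u\|^2\le C/n$. Lemma 2.3 finishes the proof. $\square$

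## 4. Lower bounds for the optimal controls

**Theorem 4.1.** *For every $m\ge2$ there are $\beta\in(0,1)$ and a problem satisfying Assumptions 2.1 and 2.2 at $x=0$, with periodic $\Psi$, such that every near-optimal sequence satisfies*
$$\|u^n-\bar u\|\ge cn^{-\beta/2}\qquad\text{for all large }n.\tag{4.1}$$
*If $m\ge10^5$, one can take $\beta=5\cdot10^4/m$.*

We first show that a stopping time can make a deterministic $\Psi$ act as a random cost with two prescribed wells, and that rounding favours one of them. We then choose the wells so that changing from one to the other is very cheap on a rare event. Throughout this section, $T_0=50$ and $T=51$.

**Lemma 4.2.** *Let $y,\eta\in\mathbb R^m$ and $\mu\ge0$ be bounded and $\mathcal F_{T_0}$-measurable, with $2y\cdot\eta-\mu\ge1$. Put*
$$\ell(z)=\min\{-\eta\cdot z,\ \eta\cdot z+\mu\}.$$
*There are $\sigma>0$, a periodic $\Psi$ satisfying Assumption 2.1 with $L\ge|\eta|$, and a stopping time $\tau\in(T_0,T)$ with the following properties. The problem*
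$$v(z)=\operatorname*{ess\,inf}_u E_{T_0}\Big[\frac12\int_{T_0}^T|u|^2dt+\Psi\Big(\sigma W_\tau+z+\int_{T_0}^\tau u\,dt\Big)\Big]$$
*has a unique minimiser, whose state at time $\tau$ we denote by $\mathsf X(z)$. Moreover, there are $c_1>0$ and a bounded $\mathcal F_{T_0}$-measurable $\kappa$ such that:*

1. *$|\mathsf X(z)-\mathsf X(z')|\le2|z-z'|$, and a control with state $X$ at time $\tau$ has conditional cost at least $v(z)+\frac14E_{T_0}|X-\mathsf X(z)|^2$.*
2. *$v(\pm y)=\kappa+\ell(\pm y)$, and $v(z)\ge\kappa+\ell(z)+c_1\min_\pm|z\mp y|^2$ for $|z|\le LT_0+1$.*
3. *$E_{T_0}\big[(\tau^n-\tau)\big(\Theta(\mathsf X(y))-\Theta(\mathsf X(-y))\big)\big]\ge c_1/n$ for all $n$ beyond a deterministic threshold.*

**Proof.** *Step 1: model costs.* The triple $(y,\eta,\mu)$ ranges in a compact set on which $2y\cdot\eta-\mu\ge1$. Choose $r\in(0,1)$ so that, throughout this set, $|y|\ge3r$ and $\ell$ is affine on each ball $B_{3r}(\pm y)$. Let $0\le\chi\le1$ be smooth, equal to one on $B_r(0)$ and supported in $B_{2r}(0)$.

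For $\lambda=(\lambda^+,\lambda^-,\lambda^0)$ in the closed unit ball of $\mathbb R^{2m+1}$, define
$$\begin{aligned}f^+(z)&=\ell(z)+2|z-y|^2+\lambda^+\cdot(z-y),\\ f^-(z)&=\ell(z)+|z+y|^2+\lambda^-\cdot(z+y)+\lambda^0,\\ g_q(z)&=H+\chi(z-y)(f^+(z)-H)+\chi(z+y)(f^-(z)-H),\end{aligned}$$
where $q=(y,\eta,\mu,\lambda)$ and $H=1+\sup\mu$. Since $\ell\le\mu/2$, for $\lambda=0$ we have $g_q\ge\ell+r^2$ outside $B_r(y)\cup B_r(-y)$.

Let $L$ bound all the $g_q$ and their derivatives up to order three. In particular $L\ge|\eta|$. Put $R_0=LT_0+1+\sup|y|$.

Fix a small $\delta>0$. The constants in $O(\delta)$ below depend neither on $\delta$ nor on $\sigma$. By compactness, there are finitely many $q_j$ and a continuous partition of unity $(\pi_j)$ such that $\|g_q-g_{q_j}\|_{C^2}\le\delta$ whenever $\pi_j(q)>0$. Place the compactly supported functions $g_{q_j}-H$ at widely separated points $z_j$ of a large torus, and add $H$. This defines a smooth periodic $\Psi$, with the same bound $L$, such that
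$$\Psi(z_j+z)=g_{q_j}(z)\qquad\text{for }|z|\le R_0+2.$$

*Step 2: a stopping time for each $\lambda$.* We work conditionally on $\mathcal F_{T_0}$. From the Brownian bridge of $W$ on $[T_0,T_0+\delta]$, construct independent uniform variables $U_1,U_2$ on $[0,1]$. They are independent of $W_{T_0+\delta}$ and of the later increments. Use $U_1$ to select an index $j$ with probabilities $\pi_j(q)$, by dividing $[0,1]$ into consecutive intervals.

Let $\tau_0$ be the first time after $T_0+\delta$ at which $\sigma W$ is within $\delta$ of $z_j$ on the torus, capped at $T_0+2\delta$. By recurrence on the torus and scaling, for large $\sigma$ the target is reached with probability at least $1-\delta$, uniformly in the starting point. Given $\sigma$, choose $\delta'\in(0,\delta]$ with $P(\sigma\sup_{t\le\delta'}|W_t|>\delta)\le\delta$, and set
$$\tau=\tau_0+\delta'U_2.$$
On a *good event* of probability at least $1-2\delta$, the point $\sigma W_\tau$ lies within $2\delta$ of $z_j$ on the torus. On this event, $\Phi(z):=\Psi(\sigma W_\tau+z)$ is $O(\delta)$-close to $g_q$ in $C^2(B_{R_0+1}(0))$.

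*Step 3: the continuation problem.* We have $\tau-T_0\le3\delta$, and we take $3L\delta\le1/2$. The second variation of the cost in a direction $w$ is then at least $\frac12E_{T_0}\int|w|^2dt$. The unique minimiser vanishes after $\tau$ and is characterised before $\tau$ by
$$u_t=-E_t\nabla\Phi(z+\mathsf Y(z)),\qquad \mathsf Y(z)=\int_{T_0}^\tau u_t\,dt.$$
This is a fixed point equation for a contraction in $L^\infty$. It gives $|\mathsf Y(z)|\le3L\delta$ and $|\mathsf Y(z)-\mathsf Y(z')|\le6L\delta|z-z'|$. Property 1 follows.

By the envelope theorem, $\nabla v(z)=E_{T_0}\nabla\Phi(z+\mathsf Y(z))$. The bounds on $\mathsf Y$ and $\Phi$ thus imply
$$\|v-g_q\|_{C^{1,1}(B_{R_0}(0))}=O(\delta).\tag{4.2}$$
As $\lambda'\to\lambda$, the corresponding stopping times agree with probability tending to one. Hence $v$ is continuous in $\lambda$ in the uniform norm. By the uniform $C^{1,1}$ bound, so is $\nabla v$.

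*Step 4: choice of $\lambda$.* By (4.2), the continuous map
$$\Gamma(\lambda)=\big(\nabla v(y)+\eta,\ \nabla v(-y)-\eta,\ v(-y)-v(y)-\mu\big)$$
equals $\lambda+O(\delta)$. Brouwer's theorem, applied to $\lambda-\Gamma(\lambda)$, gives a zero of $\Gamma$, and every zero is $O(\delta)$. The map $\Gamma$ is Borel in $(W_{T_0},y,\eta,\mu)$ and continuous in $\lambda$, so its zero set is a measurable correspondence with nonempty closed values. Such a correspondence has a measurable selection [4]. We use the selected zero to define $\tau$.

Put $\kappa=v(y)-\ell(y)=O(\delta)$. The function $v-\ell-\kappa$ and its gradient vanish at both $y$ and $-y$. By (4.2), for small $\delta$ this function is at least $\frac12|z\mp y|^2$ on $B_r(\pm y)$, and at least $r^2/2$ on the rest of $B_{R_0}(0)$. This proves property 2.

*Step 5: effect of rounding.* On the good event,
$$\Delta\Psi(\mathsf X(y))-\Delta\Psi(\mathsf X(-y))=4m-2m+O(\delta).$$
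Elsewhere the difference is bounded by $2mL$. Since $U_2$ is independent of $\tau_0$, we have $E_{T_0}(\tau^n-\tau)\ge h/4$ as soon as $h\le\delta'/2$. The expectation in property 3 is therefore at least
$$\frac h2\Big[\sigma^2\Big(\frac m2-O(\delta)\Big)-L^2\Big].$$
We choose first $\delta$ small, then $\sigma$ large, and then $\delta'$. This proves property 3. $\square$

We next describe the martingale that will be the optimal control. It is built from increments on time intervals that accumulate at zero, and it starts at a random level $N$.

For $k\ge0$ let $t_k=t_1^k$ and $r_k=r_1^k$, where $t_1,r_1\in(0,1)$. Choose $s_k\in(t_{k+1},t_k)$, and let $\beta\in(0,1)$ satisfy
$$(t_1r_1^2)^\beta<t_1.\tag{4.3}$$
For each $k$, choose an event of probability $(t_kr_k^2)^\beta$ determined by the increments of $W$ on $[t_{k+1},s_k]$. Let $N\ge0$ be the largest index whose event occurs; it is finite by the Borel–Cantelli lemma. Then
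$$\{N\ge k\}\in\mathcal F_{s_k},\qquad P(N\ge k)\ge(t_kr_k^2)^\beta,\qquad\sum_k\frac{P(N\ge k)}{t_k}<\infty.\tag{4.4}$$
Suppose that $D_k\in\mathbb R^m$ is $\mathcal F_{t_k}$-measurable, that $b_k$ is $\mathcal F_{s_k}$-measurable, and that $\eta:=\sum_kD_k$ satisfies
$$E_{s_k}D_k=0,\qquad|D_k|\le b_k\le r_k1_{\{N\ge k\}},\qquad\frac12\le|\eta|\le2.\tag{4.5}$$
Put $\bar u_t=E_t\eta$ for $t\le T_0$.

For an event $A\in\mathcal F_{T_0}$, define
$$a_t=E_t1_A,\qquad\nu_t=a_t(1-a_t),\qquad G_t=E_t[1_A\eta],\qquad w_k=\nu_{s_k}1_{\{N\ge k\}},$$
$$S=\sum_kt_kr_k^2Ew_k,\qquad S_1=\sum_kt_kr_k^2E[w_k;N=k].$$
Let $R^k_t=E_t[(1_A-a_t)D_k]$ and $R=\sum_kR^k$. Then $G=a\bar u+R$, so
$$G\cdot(\bar u-G)=\nu|\bar u|^2+(1-2a)\,\bar u\cdot R-|R|^2.\tag{4.6}$$
Since $E_t|1_A-a_t|=2\nu_t$, we have
$$R^k_t=E_tR^k_{s_k}\ \ (t\le s_k),\qquad|R^k_t|\le2b_k\nu_t\ \ (s_k\le t<t_k),\qquad R^k_t=0\ \ (t\ge t_k).\tag{4.7}$$
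The process $\nu$ is a supermartingale bounded by $1/4$. Consequently
$$|R^k_t|\le r_k/2,\qquad E|R^k_t|\le2E[b_k\nu_{s_k}]\le2r_kEw_k,\tag{4.8}$$
and, for $t\in(t_{k+1},s_k]$,
$$\bar u_t=\sum_{j>k}D_j,\qquad E[\nu_t;N>k]\ge E[w_k;N>k].\tag{4.9}$$

**Lemma 4.3.** *Assume (4.3) and (4.5). Suppose that for some $c_0>0$ and every $A\in\mathcal F_{T_0}$,*
$$E\int_0^1G\cdot(\bar u-G)\,dt\ge c_0S-7S_1.\tag{4.10}$$
*Then there is a problem with periodic $\Psi$ that satisfies Assumptions 2.1 and 2.2 at $x=0$, and for which every near-optimal sequence satisfies (4.1).*

**Proof.** Put $y=\int_0^{T_0}\bar u_t\,dt$ and $\mu=14t_Nr_N^2$. Since $\bar u=\eta$ on $[1,T_0]$, we have $y\cdot\eta\ge49/4-4$. Thus $2y\cdot\eta-\mu\ge1$ and $|y|\ge1$. Take the problem given by Lemma 4.2, and continue $\bar u$ optimally after $T_0$. Its cost from $x=0$ is
$$\bar J=E\kappa-\frac12E\int_0^{T_0}|\bar u|^2dt.$$

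*Step 1: optimality and regularity.* Let $|x|\le1$, $u\in\mathcal U$ and $z=x+\int_0^{T_0}u\,dt$. Take $A=\{\eta\cdot z+\mu<-\eta\cdot z\}$, so that $\ell(z)=-(1-2\cdot1_A)\eta\cdot z+\mu1_A$. Conditioning and completing the square give
$$\begin{aligned}E\Big[\kappa+\frac12\int_0^{T_0}|u|^2dt+\ell(z)\Big]&\ge E\kappa+2x\cdot G_0-\frac12E\int_0^{T_0}|\bar u-2G|^2dt+E[\mu;A]\\&=\bar J+2x\cdot G_0+2E\int_0^{T_0}G\cdot(\bar u-G)\,dt+E[\mu;A].\end{aligned}$$
On $[1,T_0]$ the last integrand is nonnegative, because $R=0$ there. Also $14S_1\le E[\mu;A]$, because $\nu\le a$ and $\{N=k\}\in\mathcal F_{s_k}$. Finally, $G_0=R_0$, so (4.8) and (4.4) give
$$|G_0|\le2\sum_kr_kEw_k\le2\sqrt S\,\Big(\sum_k\frac{P(N\ge k)}{t_k}\Big)^{1/2}\le C\sqrt S.$$
By (4.10), the expectation above is at least $\bar J-C|x|\sqrt S+2c_0S\ge\bar J-C|x|^2$.

Let $y^u$ be the point of $\{y,-y\}$ nearest to $z$, with ties resolved in favour of $y$. Properties 1 and 2 of Lemma 4.2 now show that the cost from $x$ satisfies
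$$J(u)\ge\bar J-C|x|^2+cE|X^u_\tau-\mathsf X(y^u)|^2.\tag{4.11}$$
Thus $\bar u$ is optimal at $0$, and $V(x)\ge V(0)-C|x|^2$ for $|x|\le1$. Since $V$ is bounded, $0$ is regular.

*Step 2: a competitor that benefits from rounding.* Let $x=0$ and $A_k=\{N\ge k\}$. Define $\tilde u=(1-2\cdot1_{A_k})\bar u$ on $[0,T_0]$, and continue it optimally. This control is adapted: $A_k\in\mathcal F_{s_k}$, and before $s_k$ the process $\bar u$ vanishes outside $A_k$, so that $\tilde u=-\bar u$ there. Its displacement at $T_0$ is $-y$ on $A_k$ and $y$ elsewhere. Properties 2 and 3 give, for large $n$,
$$J(\tilde u)-\bar J=E[\mu;A_k]\le14t_kr_k^2P(A_k),\qquad I^n(\tilde u)-I^n(\bar u)\le-\frac{c_1}nP(A_k).$$
Take the least $k$ with $14t_kr_k^2\le c_1/(2n)$. Then $P(A_k)\ge cn^{-\beta}$ by (4.4). Inequality (2.1) with $w=\tilde u$ yields
$$J(\hat u^n)-\bar J+I^n(\hat u^n)-I^n(\bar u)\le-cn^{-1-\beta}+Cn^{-2}.\tag{4.12}$$

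*Step 3: the lower bound.* Write $u=\hat u^n$, $B=\{y^u=-y\}$ and $e_n^2=E|X^u_\tau-\mathsf X(y^u)|^2$. The function $\Theta$ is bounded and Lipschitz. By (4.11), the left side of (4.12) is therefore at least
$$ce_n^2-\frac Cn\big(e_n+P(B)\big)\ge-Cn^{-2}-\frac CnP(B).$$
Since $\beta<1$, it follows that $P(B)\ge cn^{-\beta}$ for large $n$. On $B$ we have $|\int_0^{T_0}(u^n-\bar u)\,dt|\ge|y|\ge1$. Hence $\|u^n-\bar u\|^2\ge P(B)/T_0$, which is (4.1). $\square$

It remains to find martingales satisfying (4.10). In the plane, small orthogonal increments make $|\bar u|$ grow deterministically.

**Example 4.4** ($m\ge2$). Identify the first two coordinates with $\mathbb C$. Let
$$\epsilon=\tfrac1{100},\qquad t_k=2^{-k},\qquad s_k=\tfrac34t_k,\qquad r_k=(1+\epsilon^2)^{-k/2}.$$
Condition (4.3) holds for $\beta<1$ close enough to $1$. With $\xi_k=\operatorname{sgn}(W^1_{t_k}-W^1_{s_k})$, define
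$$D_k=0\ \ (k>N),\qquad D_N=r_N\xi_N,\qquad D_k=i\epsilon\xi_k\sum_{j>k}D_j\ \ (k<N).$$
Then $|\sum_{j\ge k}D_j|=r_k1_{\{N\ge k\}}$, and (4.5) holds with $b_k=r_k(\epsilon1_{\{N>k\}}+1_{\{N=k\}})$.

By (4.9),
$$E\int_0^1\nu|\bar u|^2dt\ge\sum_k\frac{t_k}4r_{k+1}^2E[w_k;N>k]\ge\frac18(S-S_1).$$
For $t<t_k$ we have $|\bar u_t|\le r_k$. Using $|R|^2\le2\sum_k|R^k|\sum_{j\ge k}|R^j|$ and (4.8), we obtain
$$|\bar u_t\cdot R_t|+|R_t|^2\le\sum_kr_k|R^k_t|\Big(1_{\{t<t_k\}}+\sum_{j\ge k}1_{\{t<t_j\}}\Big).$$
The expected integral of the right side is at most
$$6\sum_kt_kr_kE[b_k\nu_{s_k}]=6\epsilon(S-S_1)+6S_1.$$
By (4.6), condition (4.10) holds with $c_0=0.06$.

In high dimension, $|\bar u|$ can double during a fraction of order $1/m$ of the elapsed time. The reason is that no event is strongly correlated with a random unit vector. Inequality (4.13) below is an elementary version of the level-1 inequality for Boolean functions [5, Chapter 5].

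**Example 4.5** ($m\ge10^5$). Let $\beta=5\cdot10^4/m\le1/2$, and put
$$t_k=(1-\beta)^k,\qquad s_k=t_k-10^{-3}\beta t_k,\qquad r_k=2^{-k}.$$
Condition (4.3) follows from $4^{-\beta}\le1-\beta$.

Choose ten disjoint blocks of $d=\lfloor m/10\rfloor\ge m/11$ coordinates, and let $\Pi_k$ be the projection onto block number $k$ modulo $10$. Let $\xi_k$ be the unit vector whose coordinates in that block are $d^{-1/2}\operatorname{sgn}(W^i_{t_k}-W^i_{s_k})$. Set
$$b_k=2^{-k}1_{\{N\ge k\}},\qquad D_k=b_k\xi_k.$$
Applying $\Pi_k$ shows that $|\sum_{j\ge k}D_j|\ge2^{-k}(1-\frac1{1023})$ on $\{N\ge k\}$. In particular (4.5) holds. We estimate the three terms of (4.6).

*First term.* By (4.9),
$$E\int_0^1\nu|\bar u|^2dt\ge0.24\,\beta(S-S_1).$$

*Second term.* The vector $R^k_t$ lies in the range of $\Pi_k$. For $t<t_k$,
$$|\Pi_k\bar u_t|\le\sum_{j\ge0}2^{-k-10j}1_{\{t>s_{k+10j}\}}.$$
The integral of this deterministic bound over $(0,t_k)$ is at most
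$$2^{-k}\beta t_k\Big(10^{-3}+\sum_{j\ge1}(10j+1)2^{-10j}\Big)\le0.012\cdot2^{-k}\beta t_k.$$
By (4.8), $E\int_0^1|\bar u\cdot R|\,dt\le0.024\,\beta S$.

*Third term.* Write $R=R'+R''$, where $R'_t$ is the sum of the $R^k_t$ with $s_k\ge t$. The remainder $R''$ vanishes outside the intervals $(s_k,t_k)$. On such an interval, (4.7) gives $|R''_t|^2\le4^{-k}\nu_t1_{\{N\ge k\}}$. Hence $E\int_0^1|R''|^2dt\le10^{-3}\beta S$.

For every unit vector $e$ we have $E|e\cdot\xi_k|^4\le3/d^2$, and $\xi_k$ is independent of $\mathcal F_{s_k}$. Also $E_{s_k}[1_A\xi_k]=-E_{s_k}[1_{A^c}\xi_k]$ and $\min(a,1-a)\le2\nu$. Hölder's inequality therefore gives
$$|E_{s_k}[1_A\xi_k]|\le3^{1/4}d^{-1/2}(2\nu_{s_k})^{3/4}.\tag{4.13}$$
By (4.7) and Jensen's inequality, $|R^k_t|\le24^{1/4}d^{-1/2}2^{-k}(E_tw_k)^{3/4}$ for $t\le s_k$.

Put $Q_t=\sum_{k:\,s_k\ge t}4^{-k}E_tw_k$. For these $k$ we have $E_tw_k\le\min(1,4^kQ_t)$. Summing two geometric series, split at $2^{-k}=\sqrt{Q_t}$, we get
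$$|R'_t|\le24^{1/4}\Big(2+\frac1{1-2^{-1/2}}\Big)\sqrt{Q_t/d}\le13\sqrt{Q_t/d}.$$
Since $E\int_0^1Q_t\,dt\le S$, it follows that
$$E\int_0^1|R|^2dt\le\Big(\frac{338}d+0.002\,\beta\Big)S\le0.08\,\beta S.$$
The three estimates give (4.10) with $c_0=\beta/10$.

**Proof of Theorem 4.1.** Apply Lemma 4.3 to Example 4.4 for $m\ge2$, and to Example 4.5 for $m\ge10^5$. $\square$

Theorems 3.1 and 4.1, together with Remark 2.4, prove (1.3). For $m<10^5$, the last inequality of (1.3) already follows from $\alpha_m\le1/2$.

**Remark 4.6.** The first-order adjoint process of [7] along $u^n$ is $p^n_t=-1_{\{t<\tau^n\}}E_t\nabla\Psi(X^{u^n}_{\tau^n})$. Inequality (3.2), applied to $\tau^n$, gives $\|u^n-p^n\|=O(1/n)$. Applied to $\tau$, it shows that $\bar u$ equals its own adjoint process. The rates in Theorems 3.1 and 4.1 therefore also hold for the adjoint processes of the maximum principle.

The order $1/m$ in (3.1) is sharp as well. The controls $\tilde u$ in Lemma 4.3 satisfy $J(\tilde u)-V(0)\le14t_kr_k^2$ and $\|\tilde u-\bar u\|\ge c(t_kr_k^2)^{\beta/2}$ for every $k$.

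## 5. Conclusion

For the smooth drift control problem (1.1)–(1.2), rounding the stopping time changes the optimal value by $O(1/n)$. At regular initial states, the controls and the first-order adjoint processes also converge at a polynomial rate. The worst-case exponent is $1/2$ in dimension one, is strictly smaller from dimension two on, and has exact order $1/m$.

Our examples use specially constructed stopping times and a single regular initial state. They do not show that slow convergence occurs on a set of initial states of positive measure, or for exit times from smooth domains. These two questions, and the exact value of $\alpha_m$ for $m\ge2$, are not settled here.
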